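# Which orders of smoothness can n samples leverage?

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothness improves convergence rates, but in high dimension the improvement only shows after a long transitory regime. This paper computes the minimax learning curve throughout that regime, for every log-convex sequence of bounds on the derivatives of the target, up to a constant dilation of the $\log n$ axis and a logarithmic factor. For standardized Gaussian or uniform inputs in dimension $d$, and unit bounds on $s$ derivatives, it then finds the sharp number of samples at which smoothness starts to help. This number is $s^{(e/2+o(1))d/s}$ when $1\ll s\ll\sqrt d$, and $d^{(1/2+o(1))\sqrt d}$ when $s\gg\sqrt d$. Below it, no algorithm beats the Lipschitz rate by more than a logarithmic factor. Above it, the gain is exponential, with an explicit exponent.

## 1 Introduction

A learning algorithm has to predict at inputs it has never seen, so it needs a prior on the function to be learned. The most common prior is smoothness. Classical theory rewards $s$ bounded derivatives with an excess risk of order $n^{-2s/(2s+d)}$ [2]. That statement fixes $d$ and $s$ and sends $n$ to infinity. It says little when $n$ is less than exponential in $d$, which is the usual situation.

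Cabannes and Vigogna [1] asked how many samples are needed before smoothness pays off. They proved lower bounds by counting polynomials, and suggested that $n$ samples can exploit derivatives only up to the order $k$ at which $\binom{d+k}{k}$ reaches $n$. This leaves open whether the orders below $k$ do help, and by how much.

This paper settles the question for derivatives of all orders. The ceiling $k$ is correct up to a constant factor, but there is also a floor: unit bounds on the derivatives of order between $2$ and about $d/k$ bring almost nothing. The useful orders form a window $d/k\lesssim j\lesssim k$. It is empty until $k$ reaches about $\sqrt d$, and then widens in both directions.

**Related work.** Pre-asymptotic rates are well understood for Hilbert balls, where they reduce to counting eigenvalues [5], and for kernel methods when $n$ is polynomial in $d$ [6]. Classes defined by uniform bounds on derivatives have no such diagonal structure.

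For Lipschitz functions, approximation by random features was characterized in [4]. The closest work is by Bizeul and Klartag [3]. For the inputs considered here, they prove that the Lipschitz minimax rate is $\log d/\log n$ when $d^5\le n\le e^{c\sqrt d\log d}$. Our estimator is essentially theirs, and they also use random polynomials for lower bounds.

When all directional derivatives are bounded by one, Taylor expansions of degree proportional to $\sqrt d$ are known to give subexponential algorithms [7, 8]. Growing smoothness was studied for univariate regression in [9]. The exact pointwise risk for smoothness at most two, in the limit of large dimension, was found in [10]. None of these works gives matching bounds when the dimension and the order of smoothness grow together.

**Contributions.** There are two main results.

- A single formula describes the minimax learning curve for every smoothness prior, finite or infinite, and all sample sizes up to $e^{cd}$ (Theorem 1).
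- For unit bounds on $s$ derivatives, the end of the transitory regime is a sharp threshold. We compute its location and the exponent of the risk beyond it, with exact constants (Theorem 2).

All lower bounds hold for every algorithm, even without noise. Complete proofs are in the Appendix.

## 2 The Significance of Orders

This section sets up the problem, then states the general learning curve. The letters $c,C$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the norm of $L^2(\rho_{\mathcal X})$.

### 2.1 Smoothness Priors

**Assumption 1 (Data).** The inputs $X_1,\dots,X_n$ are independent with law $\rho_{\mathcal X}$, which is either $\mathcal N(0,I_d)$ or uniform on $[-\sqrt3,\sqrt3]^d$. The labels are $Y_i=f^*(X_i)+\varepsilon\xi_i$, where the $\xi_i$ are independent standard Gaussians and $\varepsilon\in[0,1]$.

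**Assumption 2 (Prior).** The sequence $L=(L_j)_{j\ge1}$ takes values in $(0,\infty]$, satisfies $L_1=1$, and $j\mapsto\log L_j$ is convex.

Let $\mathcal F(L)$ be the set of $f:\mathbb R^d\to\mathbb R$ such that, whenever $L_j<\infty$, the function $f$ is $C^j$ and
$$|\partial_u^jf(x)|\le L_j\qquad\text{for all }x\in\mathbb R^d\text{ and all unit vectors }u.$$
Log-convexity is a natural normalization. By the Landau–Kolmogorov inequality, bounds on two derivatives imply the geometrically interpolated bounds in between, up to a factor $\pi/2$. The minimax risk is
$$\mathcal R_n(L)=\inf_{\mathcal A}\sup_{f^*\in\mathcal F(L)}\mathbb E\|\mathcal A(\mathcal D_n)-f^*\|^2,$$
where $\mathcal A$ ranges over all learning rules and $\mathcal D_n$ is the dataset.

For $1\le s\le\infty$, we write $\mathcal F^s$ and $\mathcal R_n^s$ when $L_j=1$ for $j\le s$ and $L_j=\infty$ for $j>s$. The ratio $\mathcal R_n^1/\mathcal R_n^s$ measures what smoothness gains over Lipschitz continuity. We also set $\bar s=\min(s,\sqrt d)$.

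### 2.2 Minimax Learning Curves

Following [1], measure the sample size by the polynomial degree it can afford:
$$k_n=\min\Big\{k\ge1:\binom{d+k}{k}\ge n\Big\}.$$
The prior enters through the nonincreasing function
$$b_L(k)=\min_{1\le j\le k}\ \frac{L_j^2}{d}\Big(\frac{d}{jk}\Big)^j\qquad(k\ge1),$$
extended by $b_L(k)=1$ for $k<1$.

**Theorem 1 (Learning curve for any prior).** Under Assumptions 1 and 2, let $s=\sup\{j:L_j<\infty\}$. If $n\ge2$ and $k_n\le cd$, then
$$\frac{c\,b_L(Ck_n)}{\log(e\min(s,k_n))}\ \le\ \mathcal R_n(L)\ \le\ C\,b_L(k_n/C)+\frac{C}{\sqrt n}.$$

*Proof sketch (detailed in Appendix C.1).* The upper bound comes from polynomial projection. The lower bound uses Gaussian fields whose mass lies in degrees above $k_n$, and whose derivatives of all orders are simultaneously as small as the upper bound permits.

The constants do not depend on $d$, $n$ or $L$. Multiplying $k_n$ by a constant amounts to raising $n$ to a constant power. The term $n^{-1/2}$ is of the same nature, since unit noise forces a risk of at least $1/n$. For $s=1$ the theorem gives the baseline
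$$c/k_n\le\mathcal R_n^1\le C/k_n.\tag{1}$$

## 3 Sharp Picture for Unit Bounds

### 3.1 Threshold Analysis

For the classes $\mathcal F^s$, the dilation in Theorem 1 can be removed. Define
$$I(\tau)=\tau\operatorname{arccosh}\tau-\sqrt{\tau^2-1},$$
which is positive for $\tau>1$.

**Theorem 2 (Samples needed to leverage smoothness).** Under Assumption 1, let $d\to\infty$ and $s=s(d)\to\infty$, where $s=\infty$ is allowed. Set
$$n_*=\begin{cases}s^{\,ed/(2s)}&\text{in case (a): }s/\sqrt d\to0,\\[2pt] d^{\,\sqrt d/2}&\text{in case (b): }s/\sqrt d\to\infty.\end{cases}$$

1. For fixed $0<\tau<1$, there is $c_\tau>0$ such that, for large $d$ and all $2\le n\le n_*^\tau$,
$$\frac{c_\tau}{\log\bar s}\,\mathcal R_n^1\le\mathcal R_n^s\le\mathcal R_n^1.$$
2. For fixed $\tau>1$ and $n=\lceil n_*^\tau\rceil$,
$$\log\frac{\mathcal R_n^1}{\mathcal R_n^s}=(1+o(1))\times\begin{cases}s\log\tau&\text{in case (a)},\\ 2\sqrt d\,I(\tau)&\text{in case (b)}.\end{cases}$$

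*Proof sketch (detailed in Appendix C.2).* In case (a), move the input along a random ellipse that preserves its law. Per unit length, a component of degree $k$ oscillates with a frequency whose moment of order $2s$ is at least about $(2sk/ed)^s$. This exceeds one when $k>ed/(2s)$. The Gaussian process with Gaussian kernel attains this moment, and enters $\mathcal F^s$ once it is rescaled and its rare peaks are cut out.

In case (b), the obstruction is radial. A bounded function of unit bandwidth that vanishes to order $k$ at the origin stays small up to radius about $k$, and the inputs lie at radius $\sqrt d$. Bessel functions are extremal.

### 3.2 Scope of the Approach

The constants in Theorem 2 refer to inputs whose coordinates have unit variance. Other scales are covered by Theorem 1, since rescaling the inputs multiplies $L_j$ by a geometric sequence.

The lower bounds use only the sub-Gaussian estimates (2) on the inputs. They therefore hold for other designs too, such as the Boolean cube.

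One may also impose $|f^*|\le1$. The derivative estimates behind Propositions 11 and 12 hold for $j=0$, so this only adds the value $1$ to the sets minimized over $j$ there. The risk then stays above $c_\tau/(d\log\bar s)$ below the threshold, and has the same exponent as $\mathcal R_n^s$ above it.

### 3.3 Exploration of Other Priors

Theorem 1 covers the orders $s\asymp\sqrt d$ that Theorem 2 leaves out. It also covers priors whose bounds grow with the order.

**Corollary 3.** Let $n\ge2$ and $k_n\le cd$.

1. For $1\le s\le\infty$, we have $\mathcal R_n^s\ge c\mathcal R_n^1/\log(e\bar s)$ if $k_n\le cd/\bar s$, and $\mathcal R_n^s\le e^{-\bar s}/d$ if $k_n\ge Cd/\bar s$.
2. Let $L_j=(j!)^\gamma$ with $0\le\gamma\le1/2$, and $k_\gamma=d^{1/(2-2\gamma)}$. Then $\mathcal R_n(L)\ge c\mathcal R_n^1/\log(ek_n)$ if $k_n\le ck_\gamma$, and $\mathcal R_n(L)\le Ce^{-ck_n}$ if $k_n\ge Ck_\gamma$.

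The classes grow with $\gamma$, so the lower bound for $\gamma=1/2$ applies to every larger $\gamma$. In particular, analyticity ($\gamma=1$) gains at most a logarithmic factor at every subexponential sample size.

| Derivative bounds | $\log n$ at the transition |
|---|---|
| $1$ up to order $s$, with $1\ll s\ll\sqrt d$ | $(\tfrac e2+o(1))\,\tfrac ds\log s$ |
| $1$ up to order $s\asymp\sqrt d$ | $\Theta(\sqrt d\log d)$ |
| $1$ up to order $s\gg\sqrt d$, or at all orders | $(\tfrac12+o(1))\sqrt d\log d$ |
| $(j!)^\gamma$, fixed $\gamma<1/2$ | $\Theta(d^{1/(2-2\gamma)}\log d)$ |
| $(j!)^\gamma$, $\gamma\ge1/2$ | $\Omega(d)$ |

## 4 Conclusion

In high dimension, the learning curve of a smooth class follows the Lipschitz curve for a long time and then drops abruptly. With unit bounds, more derivatives bring the drop forward, until about $\sqrt d$ of them are bounded. No number of them brings it before $d^{(1/2-o(1))\sqrt d}$ samples. The upper bounds are attained by a linear estimator, so this delay is a property of the prior that no other algorithm can remove.

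**Future work.** Three points remain open here: the exact constant when $s\asymp\sqrt d$, whether the logarithmic factor in the lower bounds is necessary, and whether the constant $e/2$ is sharp for all product distributions.

---

## A Upper Bounds

### A.1 Standard Tools

All statements concern $d$ larger than a universal constant, which we assume from now on. Write $(k)_j=k(k-1)\cdots(k-j+1)$. We use
$$(k)_j\ge(k/e)^j\quad(j\le k),\qquad(2j/e)^j\le(2j-1)!!\le\min\{2(2j/e)^j,\ j^j\},$$
and the following classical facts.

- **Sub-Gaussian inputs** [14, Chapters 2 and 3]. For unit $u$,
$$\mathbb P\big(\big||X|-\sqrt d\big|\ge t\big)\le2e^{-ct^2},\qquad\mathbb E(X\cdot u)^{2k}\le(Ck)^k.\tag{2}$$
- **Banach's theorem.** A symmetric $j$-linear form $T$ with $|T(u,\dots,u)|\le L_j$ on unit vectors satisfies $|T(u_1,\dots,u_j)|\le L_j\prod_i|u_i|$.
- **Dudley's bound.** Suppose a centered Gaussian family has variances at most one and is covered in $L^2$ by $(M/\eta)^D$ balls of radius $\eta$, for every $\eta\le1$. Then its expected supremum is at most $C\sqrt{D\log(eM)}$.
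- **Gaussian concentration.** The supremum of a centered Gaussian family with variances at most $v$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2v)}$.
- **Bernstein's inequality.** If an entire function of exponential type at most one is bounded by one on $\mathbb R$, so are all its derivatives.

Let $(P_\alpha)_{\alpha\in\mathbb N^d}$ be the orthonormal Hermite or Legendre basis of $L^2(\rho_{\mathcal X})$. Write $\hat f_\alpha$ for the coefficients of $f$, $|\alpha|=\sum_i\alpha_i$, and $f_{\ge k}=\sum_{|\alpha|\ge k}\hat f_\alpha P_\alpha$.

### A.2 Bounding the Variance

**Lemma 4.** For $n\ge2$ and $1\le k\le d$,
$$\mathcal R_n(L)\le\sup_{f\in\mathcal F(L)}\|f_{\ge k}\|^2+\frac Cn\Big(\frac{4ed}k\Big)^k.$$

*Proof.* Consider the estimator
$$f_n=Y_1+\sum_{|\alpha|<k}\Big(\frac1{n-1}\sum_{i=2}^n(Y_i-Y_1)P_\alpha(X_i)\Big)P_\alpha.$$
Given $Y_1$, its mean is $f^*-f^*_{\ge k}$. Since $f^*$ is 1-Lipschitz,
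$$\mathbb E\big[(Y_2-Y_1)^2P_\alpha(X_2)^2\big]\le2+d+\mathbb E\big[|X|^2P_\alpha(X)^2\big].$$
The last expectation equals $d+2|\alpha|$ for Gaussian inputs and is at most $3d$ on the cube. The total variance is therefore at most $C/n$ times
$$(d+k)\binom{d+k-1}{k-1}=k\binom{d+k}{k}\le(4ed/k)^k.\qquad\square$$

### A.3 Bounding the Bias for Any Prior

**Lemma 5.** For $f\in\mathcal F(L)$ and $1\le j\le k\le d$,
$$\|f_{\ge k}\|^2\le\frac{L_j^2}d\Big(\frac{9e^2d}{jk}\Big)^j.$$

*Proof.* Assume $L_j<\infty$. In one dimension, Hermite expansions satisfy $\mathbb E|g^{(l)}|^2=\sum_a(a)_l\,\hat g_a^2$. Legendre expansions on $[-1,1]$ satisfy
$$\mathbb E\big[(1-x^2)^l|g^{(l)}|^2\big]=\sum_{a\ge l}\frac{(a+l)!}{(a-l)!}\hat g_a^2\ge2^l\sum_a(a)_l\,\hat g_a^2.$$
Rescale to $[-\sqrt3,\sqrt3]$, tensorize, and use Vandermonde's identity $\sum_{|\beta|=j}\frac{j!}{\beta!}\prod_i(\alpha_i)_{\beta_i}=(|\alpha|)_j$. For both input laws this gives
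$$\mathbb E|D^jf(X)|^2\ge(2/3)^j(k)_j\|f_{\ge k}\|^2,$$
where $|D^jf|$ is the Euclidean norm of the derivative tensor.

Let $T=D^jf(x)$ and $Z\sim\mathcal N(0,I_d)$. Projecting on the Hermite polynomials of degree $j-1$, and then applying Banach's theorem, yields
$$(j-1)!\,|T|^2\le\mathbb E|T(Z,\dots,Z,\cdot)|^2\le L_j^2\,\mathbb E|Z|^{2j-2}\le L_j^2(3d)^{j-1}.$$
Conclude with $(j-1)!\ge(j/2e)^j$ and $(k)_j\ge(k/e)^j$. $\square$

### A.4 Sharp Bias Below Order $\sqrt d$

The next proof differentiates $j$ times along the rotation of Maurey and Pisier [11].

**Lemma 6.** For $f\in\mathcal F^s$, odd $j\le s$ and $k>j$,
$$\|f_{\ge k}\|^2\le\frac{3j^2}d\left(\frac{e(\sqrt d+Cj)^2}{2j(k-j)}\right)^j.$$

*Proof.* Take independent pairs $(X^{(i)},V^{(i)})_{i\le d}$, forming two vectors $X$ and $V$. For Gaussian inputs, each pair is a standard Gaussian in the plane. For the cube, each pair consists of two coordinates of a uniform point on the sphere of radius $\sqrt3$ in $\mathbb R^3$. In both cases
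$$X_t=X\cos t+V\sin t$$
is a stationary process with marginal $\rho_{\mathcal X}$. We bound the second moment of $A=\frac{d^j}{dt^j}f(X_t)\big|_{t=0}$ from both sides.

*From below.* Mehler's formula and the addition theorem for Legendre polynomials give
$$\mathbb E[P_\alpha(X_0)P_\beta(X_t)]=\mathbf 1_{\alpha=\beta}\prod_ih_{\alpha_i}(t).$$
For Gaussian inputs, $h_a(t)=\cos^at$. For the cube, $h_a(t)$ is the classical Legendre polynomial at $\cos t$. By Laplace's formula it equals $\mathbb E(\cos t+\mathrm i\sin t\cos\varphi)^a$, with $\varphi$ a uniform angle.

In both cases, $h_a$ is the characteristic function of a sum of $a$ random signs that are conditionally independent with a common mean, either $0$ or $\cos\varphi$. Hence $\prod_ih_{\alpha_i}$ is the characteristic function of a sum $M_\alpha$ of $|\alpha|$ signs whose mixed moments are all nonnegative. Expand $M_\alpha^{2j}$ and keep the terms where $j$ distinct signs appear twice each. This shows
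$$\mathbb EM_\alpha^{2j}\ge(2j-1)!!\,(|\alpha|)_j.$$

The spectral measure of the process $f(X_t)$ is $\sum_\alpha\hat f_\alpha^2\operatorname{Law}(M_\alpha)$. By stationarity and Jensen's inequality, its difference quotients of order $j$ have second moment at most $\mathbb EA^2$. Fatou's lemma then gives
$$\mathbb EA^2\ge\sum_\alpha\hat f_\alpha^2\,\mathbb EM_\alpha^{2j}\ge\big(2j(k-j)/e\big)^j\|f_{\ge k}\|^2.\tag{3}$$

*From above.* Given $X$, the variable $A$ is a polynomial in $V$. It is odd because $j$ is odd, so $\mathbb E[A\mid X]=0$. Given $X$, the coordinates of $V$ are independent. Each is either standard Gaussian or of the form $r\cos\varphi$ with $r^2\le3$. The Poincaré inequality therefore gives $\mathbb EA^2\le3\,\mathbb E|\nabla_VA|^2$.

To compute this gradient, we may replace $f$ by its Taylor polynomial of degree $j$ at $X$. Then
$$\nabla_VA=\frac{d^j}{dt^j}\big[\sin t\;\nabla f(X_t)\big]_{t=0}.$$
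All derivatives of $X_t$ at zero have norm at most $r=\max(|X|,|V|)$. For $i<j$, Faà di Bruno's formula bounds the $i$-th derivative of $\nabla f(X_t)$ at zero by $\sum_\pi r^{\#\pi}$, where $\pi$ ranges over the partitions of $\{1,\dots,i\}$. This sum is at most $(r+j)^i$, because each successive element either opens a block or joins one of fewer than $j$ blocks. Since $\sin0=0$, Leibniz's rule gives
$$|\nabla_VA|\le\sum_{i<j}\binom ji(r+j)^i\le j(r+j+1)^{j-1}.$$
By (2), $(\mathbb Er^{2j})^{1/2j}\le\sqrt d+C\sqrt j$. Thus $\mathbb EA^2\le3j^2(\sqrt d+Cj)^{2j-2}$, and (3) concludes. $\square$

### A.5 Sharp Bias Above Order $\sqrt d$

**Lemma 7.** Suppose $d\to\infty$, $s/\sqrt d\to\infty$ and $k/\sqrt d\to\theta>1$. Then
$$\sup_{f\in\mathcal F^s}\|f_{\ge k}\|\le\exp\big(-(I(\theta)-o(1))\sqrt d\big).$$

*Proof.* Fix a small $\eta>0$. Set $R=(1+\eta)\sqrt d$, $R'=(1+\eta)R$ and $\beta=\operatorname{arccosh}\theta$. Choose an even integer $p<\min(s,d)$ with $p/\sqrt d\to\infty$.

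*A univariate multiplier.* Expand $E(\omega)=\int_0^1e^{\mathrm i\omega t}dt$ in Chebyshev polynomials, as $\sum_la_lT_l(\omega/R')$. Since $|E(\omega)|\le e^{|\operatorname{Im}\omega|}$, shifting the contour in the formula for $a_l$ gives
$$|a_l|\le2\min\big(1,\ e^{R'\sinh\beta-l\beta}\big).$$
Let $Q$ be the part of this expansion of degree at most $k-2$, and put
$$\mu(\omega)=\frac{E(\omega)-Q(\omega)}{1+(\omega/R)^p}.$$
The logarithmic derivative of the denominator is bounded by $p/R$. We use $|T_l(y)|+|T_l'(y)|\le1+l^2$ for $|y|\le1$, and the same bound times $(2|y|)^l$ for $|y|>1$. It follows that
$$|\mu(\omega)|+|\mu'(\omega)|\le e^{o(\sqrt d)}\times\begin{cases}e^{R'\sinh\beta-k\beta}&\text{if }|\omega|\le R',\\ 2^k(1+\eta)^{-p}(R'/|\omega|)^{p-k}&\text{if }|\omega|>R'.\end{cases}$$
The second range is negligible because $p/\sqrt d\to\infty$. By Cauchy–Schwarz and Plancherel, $\mu(\omega)=\int e^{\mathrm i\omega t}w(t)\,dt$ for a function $w$ with
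$$\int|w|\le C\Big(\int|\mu|^2+|\mu'|^2\Big)^{1/2}\le e^{R'\sinh\beta-k\beta+o(\sqrt d)}.$$

*Approximation in the ball.* Let $g_x(t)=x\cdot\nabla f(tx)$ and $\mathsf D=-\mathrm i\,d/dt$. Define
$$P(x)=f(0)+[Q(\mathsf D)g_x](0).$$
Since $g_x^{(l)}(0)=D^{l+1}f(0)(x,\dots,x)$, this is a polynomial of degree less than $k$. It is real, because $Q(-\omega)=\overline{Q(\omega)}$. We have
$$f(x)-P(x)=\int_0^1g_x-[Q(\mathsf D)g_x](0)=\int w\cdot\big(1+(\mathsf D/R)^p\big)g_x.$$
The last identity holds for Schwartz functions by Fourier inversion. It extends to $g_x$, whose derivatives up to order $p$ are bounded and continuous, by cutoff and mollification.

For $|x|\le R$ we have $|g_x|\le R$ and $|g_x^{(p)}|\le R^{p+1}$. Hence
$$\sup_{|x|\le R}|f-P|\le2R\int|w|\le\exp\Big(\big((1+\eta)^2\sinh\beta-\theta\beta+o(1)\big)\sqrt d\Big).$$

*Outside the ball.* The last bound is at most one when $\eta$ is small. Chebyshev's extremal inequality, applied on lines through the origin, then gives $|P(x)-f(0)|\le(R+1)(2|x|/R)^k$ for $|x|>R$. By (2) and Cauchy–Schwarz, this region contributes at most $e^{-c\eta^2d+O(\sqrt d)}$ to $\|f-P\|^2$.

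Finally, let $\eta\to0$ and note that $\theta\beta-\sinh\beta=I(\theta)$. $\square$

## B Lower Bounds

### B.1 Degrees That the Samples Cannot See

By (2), we can fix $r_\pm=\sqrt d\pm C$ such that $\mathbb P(r_-\le|X|\le r_+)\ge1/2$. Since $d$ is large, $r_-^2\ge d/2$ and $r_+\le2\sqrt d$.

Write $\cos(x,y)=x\cdot y/(|x||y|)$. Call an integer $k\ge1$ *hidden* if
$$16\,n\,\mathbb E\cos(X,X')^{2k}\le1,$$
where $X,X'$ are independent inputs. Any integer larger than a hidden one is hidden.

**Lemma 8.** If $k_n\le cd$, then $2k_n$ is hidden. If $d\to\infty$, $k=o(d)$ and $\limsup\frac{\log n}{k\log(d/k)}<1$, then $k$ is eventually hidden.

*Proof.* Split according to whether $|X|^2\ge d/2$, and use (2):
$$\mathbb E\cos(X,X')^{2k}\le2e^{-cd}+(Ck/d)^k\le(C'k/d)^k.$$
The last step uses $(Mk/d)^k\ge e^{-d/(eM)}$, valid for all $M>0$. This proves the second claim. The first follows by comparison with $n\le(2ed/k_n)^{k_n}$. $\square$

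**Lemma 9.** Let $k$ be hidden and $G=G_0+\phi\,G_1$. Here $\phi$ is a deterministic function, $G_0$ and $G_1$ are independent centered Gaussian fields, and $G_1$ has unit variance and covariance bounded in absolute value by $|\cos(x,y)|^k$.

Let $F$ be a random element of $\mathcal F(L)$. Suppose that, for any $n+1$ fixed points, $F$ agrees with $G$ at all of them with probability at least $3/4$. Then
$$\mathcal R_n(L)\ge\frac1{64}\inf_{r_-\le|x|\le r_+}\phi(x)^2.$$

*Proof.* Let $X$ be an independent test input. Let $v\in[0,1]$ be the variance of $G_1(X)$ given all the inputs and $G_1(X_1),\dots,G_1(X_n)$. It depends only on the inputs.

We bound $v$ as in [12]. For fixed training inputs, the conditional mean of $G_1$ lies in a fixed subspace of dimension at most $n$. Let $\Pi$ be the projector on that subspace and $K$ the covariance operator of $G_1$. Then
$$\mathbb E_Xv\ge1-\operatorname{Tr}(\Pi K)\ge1-\sqrt n\,\|K\|_{\mathrm{HS}}\ge3/4.$$
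If $\phi_0^2$ denotes the infimum in the statement, it follows that $\mathbb E[\phi(X)^2v]\ge\phi_0^2/4$.

Fix the inputs and run any algorithm on labels generated by $G$. Given $G_0$, the noise and the values $G_1(X_i)$, the variable $G(X)$ is Gaussian with variance $\phi(X)^2v$. The squared error at $X$ is thus at least $\phi(X)^2v/4$ with probability at least $1/2$. With probability at least $1/4$, the same holds for the target $F$. The average risk over $F$ is therefore at least $\mathbb E[\phi(X)^2v]/16$. $\square$

### B.2 The Gaussian Kernel Prior

Let $H$ be the centered Gaussian field with covariance $e^{-|x-y|^2/2}$. It can be realized as
$$H(x)=e^{-|x|^2/2}\sum_{m\ge0}\frac{\langle g_m,x^{\otimes m}\rangle}{\sqrt{m!}},\tag{4}$$
with independent standard Gaussian tensors $g_m$. Its paths are smooth but unbounded. We remove their peaks by sorting them into islands of growing size. This device is due to Gács, and we follow the presentation of [13].

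**Lemma 10.** For every integer $s\ge1$, there is a random $C^s$ function $\tilde H$ such that $\mathbb P(\tilde H(x)\ne H(x))\le e^{-10d}$ for each $x$, and almost surely
$$|\partial_u^j\tilde H(x)|^2\le Cd\log(es)\,(2j-1)!!$$
for all $x$, all unit $u$ and $0\le j\le s$.

*Proof.* Put $\Lambda=d\log(es)$ and $m_j=(2j-1)!!$, with $m_0=1$.

*Step 1: bad points.* Let $\mathcal Z$ be a maximal 1-separated subset of $\mathbb R^d$. A ball of radius $r$ contains at most $(2r+1)^d$ of its points. For $z\in\mathcal Z$, define
$$W_z=\max_{0\le j\le s}\ \sup_{|x-z|\le1,\ |u|=1}|\partial_u^jH(x)|/\sqrt{m_j}.$$
The spectral measure of $H$ is $\mathcal N(0,I_d)$. By Hölder's inequality, every mixed derivative of order $j$ along unit vectors has variance at most $m_j$. So the variables $\partial_u^jH(x)/\sqrt{m_j}$ have variance at most one, and are $2s$-Lipschitz in $L^2$ in each of $x$ and $u$. Dudley's bound gives $\mathbb EW_z\le C\sqrt\Lambda$.

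Call $z$ *bad* if $W_z>A\sqrt\Lambda$, where $A$ is a large universal constant.

*Step 2: a hierarchy.* Let $D_\ell=100s^2\,25^\ell$. Let $B_0$ be the set of bad points, and
$$B_{\ell+1}=\{z\in B_\ell:\ D_\ell<|z-z'|\le6D_\ell\text{ for some }z'\in B_\ell\}.$$
Define *witness sets* rooted at $z$ recursively. At level $0$, the only one is $\{z\}$. At level $\ell+1$, take the union of two witness sets of level $\ell$, rooted at $z$ and at some $z'\in\mathcal Z$ with $D_\ell<|z-z'|\le6D_\ell$. If $z\in B_\ell$, some witness set of level $\ell$ rooted at $z$ consists of bad points.

A witness set of level $\ell$ lies within $6\sum_{i<\ell}D_i\le D_\ell/4$ of its root. The two halves of a witness set of level $\ell+1$ are therefore at least $D_\ell/2$ apart. So a witness set $S$ of level $\ell$ has $2^\ell$ points. Seen from any one of them, the others form groups of sizes $2^i$, for $i<\ell$, at distances at least $D_i/2$.

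Let $t_\ell$ be the maximal number of witness sets of level $\ell$ with a given root. Then $t_0=1$ and $t_{\ell+1}\le(13D_\ell)^dt_\ell^2$, which gives $\log t_\ell\le C2^\ell\Lambda$.

*Step 3: high levels are rare.* Suppose $|z-z'|\ge D_i/2$. Apply Cauchy's estimates on unit circles to the kernel. The covariance between a variable entering $W_z$ and one entering $W_{z'}$ is then at most
$$\gamma_i=(s!)^2\exp\big(2-(D_i/2-4)^2/2\big)$$
in absolute value, and $\sum_i2^i\gamma_i\le1$.

Hence $\sum_{z\in S}W_z$ is the supremum of a centered Gaussian family with variances at most $2^{\ell+1}$. By Gaussian concentration, $S$ consists of bad points with probability at most $\exp(-2^\ell(A-C)^2\Lambda/4)$. For large $A$, a union bound gives
$$\mathbb P(z\in B_\ell)\le\exp(-2^\ell A^2\Lambda/8).$$
In particular $\bigcap_\ell B_\ell$ is almost surely empty. Enlarging $A$ if needed, we also get, for every $x$,
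$$\sum_\ell\mathbb P\big(\operatorname{dist}(x,B_\ell)\le3D_\ell+1\big)\le\sum_\ell(7D_\ell)^de^{-2^\ell A^2\Lambda/8}\le e^{-10d}.\tag{5}$$

*Step 4: cutting out the islands.* Convolve the indicator of $(-\infty,6.5]$ with $s+1$ uniform densities on $[-\frac2{s+1},\frac2{s+1}]$. The result $h$ is $C^s$, with $|h^{(i)}|\le s^i$ for $i\le s$. The function $\zeta(x)=h(|x|^2)$ takes values in $[0,1]$, equals one for $|x|\le2$, and vanishes for $|x|\ge3$. For $j\le s$, the chain rule gives
$$|\partial_u^j\zeta|\le\sum_{i\le j/2}\frac{j!}{i!\,(j-2i)!}\,6^{j-2i}s^{j-i}\le(7s)^j.$$

Two points of $B_\ell\setminus B_{\ell+1}$ are either within $D_\ell$ of each other or more than $6D_\ell$ apart. This set thus splits into islands of diameter at most $D_\ell$. Let $Z_\ell$ contain the first point of each island, in a fixed enumeration of $\mathcal Z$, and define
$$\chi(x)=\prod_{\ell\ge0}\Big(1-\sum_{z\in Z_\ell}\zeta\big((x-z)/D_\ell\big)\Big),\qquad\tilde H=\chi H.$$
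By (5) and Borel–Cantelli, the product is almost surely locally finite. By (5) again, $\mathbb P(\chi(x)\ne1)\le e^{-10d}$. The bumps of a given level have disjoint supports, so Leibniz's rule gives
$$|\partial_u^j\chi|\le\Big(\sum_\ell7s/D_\ell\Big)^j\le s^{-j}\qquad(j\le s).$$

Every bad point belongs to an island. So $\chi$ vanishes near every $x$ that is within distance one of a bad point. Every other $x$ is within distance one of a point of $\mathcal Z$ that is not bad, and there
$$|\partial_u^j\tilde H(x)|\le A\sqrt{\Lambda m_j}\,(1+1/s)^j\le eA\sqrt{\Lambda m_j}.\qquad\square$$

**Proposition 11.** Suppose $L_j=\infty$ for $j>s$, where $s<\infty$. Let $n\le e^{2d}$, let $k$ be hidden, and put $\kappa=k/r_-^2$. Then
$$\mathcal R_n(L)\ge\frac c{d\log(es)}\min_{1\le j\le s}\frac{L_j^2}{(2j-1)!!\,\kappa^j}.$$

*Proof.* Let $a^2$ be the right-hand side, with $c$ small. Set $G(x)=aH(\sqrt\kappa x)$ and $F(x)=a\tilde H(\sqrt\kappa x)$. By Lemma 10, $F\in\mathcal F(L)$, and $F$ agrees with $G$ at any $n+1$ given points with probability at least $3/4$.

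Write the terms $m\ge k$ of (4) as $\phi G_1$, where $G_1$ has unit variance. Then
$$\phi(x)^2=a^2\,\mathbb P\big(\operatorname{Poisson}(\kappa|x|^2)\ge k\big).$$
This is at least $a^2/2$ for $|x|\ge r_-$, since a Poisson variable with integer mean $k$ has median $k$. The $m$-th term of (4) has correlation function $\cos(x,y)^m$. By Cauchy–Schwarz, the covariance of $G_1$ is therefore bounded by $|\cos(x,y)|^k$. Apply Lemma 9. $\square$

### B.3 A Band-Limited Prior

Compactly supported cutoffs are unavailable in $\mathcal F^\infty$, whose elements are entire. We use Bessel functions instead, through the following facts [15, Chapters 3, 8 and 15].

- For an integer $m\ge1$, the function $J_m(w)/w^m$ is even, entire and $O(e^{|\operatorname{Im}w|})$.
- On $\mathbb R$, $|J_m|\le1$. Its maximum is attained at the first positive critical point $\varrho_m$, and $\varrho_m/m\to1$.
- $J_1(t)\ge ct$ on $[0,2\varrho_1]$.
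- (Debye.) If $m\to\infty$ and $m/r\to\theta>1$, then $J_m(r)=e^{-(I(\theta)+o(1))r}$.

Put $\psi_m=J_m/J_m(\varrho_m)$.

**Proposition 12.** Let $m,q\ge1$ be integers such that $k=mq$ is hidden and at most $d$. For every $\lambda>0$,
$$\mathcal R_n(L)\ge\frac c{d\log(ek)}\cdot\min_{r_-\le r\le r_+}\psi_m(\lambda r)^{2q}\cdot\inf_{j\ge1}\frac{L_j^2}{\big(\lambda^2q\min(6j,q)\big)^j}.$$
If $\lambda=\varrho_m/\sqrt d$ and $q\le cd/\varrho_m^2$, the middle factor is at least $1/2$.

*Proof.* Define the feature maps
$$\Theta(x)=\psi_m(|x|)\,(x/|x|)^{\otimes m},\qquad\Phi=\Theta^{\otimes q}.$$

*Derivatives of the features.* For unit $u$, the map $t\mapsto\Theta(x+tu)$ is entire, of exponential type at most one, and of norm at most one on $\mathbb R$. Bernstein's inequality, applied to its scalar projections, gives $|\partial_u^j\Theta|\le1$ for all $j$. Leibniz's rule then gives $|\partial_u^j\Phi|\le q^j$.

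For complex $t$ with imaginary part $y$, separate the even and odd terms of the Taylor series at $\operatorname{Re}t$. This yields
$$|\Theta(x+tu)|^2\le\cosh^2y+\sinh^2y\le e^{2y^2}.$$
So $|\Phi(x+tu)|\le e^{q|t|^2}$, and Cauchy's estimate on the circle $|t|^2=j/(2q)$ gives $|\partial_u^j\Phi|^2\le(2ejq)^j$. Altogether,
$$|\partial_u^j\Phi(x)|^2\le\big(q\min(6j,q)\big)^j.\tag{6}$$

*One variable controls all derivatives.* Let $g$ be a standard Gaussian tensor of order $k$, and let $G(x)=\langle g,\Phi(\lambda x)\rangle$. The tensor $\partial_u^j\Phi(x)$ lies in the $k$-th symmetric power of a plane containing $x$ and $u$. By (6),
$$|\partial_u^jG(x)|^2\le W^2\big(\lambda^2q\min(6j,q)\big)^j,\qquad W=\sup_{O,v}\langle g,O^{\otimes k}v\rangle.$$
Here $O$ ranges over linear isometries $\mathbb R^2\to\mathbb R^d$, and $v$ over the unit ball of the $(k+1)$-dimensional space $\operatorname{Sym}^k\mathbb R^2$.

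The map $(O,v)\mapsto O^{\otimes k}v$ is $k$-Lipschitz in $O$ for the operator norm, and 1-Lipschitz in $v$. Its image is thus covered by $(Ck/\eta)^{2d+k+1}$ balls of radius $\eta$. By Dudley's bound and Markov's inequality, $W^2\le Cd\log(ek)$ with probability at least $3/4$.

Let $a^2$ be the product of the first and third factors in the statement, with $c$ small. Set $F=aG$ on the event above, and $F=0$ otherwise. Then $F\in\mathcal F(L)$. Moreover $G(x)=\psi_m(\lambda|x|)^qG_1(x)$, where $G_1$ has covariance $\cos(x,y)^k$. Lemma 9 gives the bound.

For the last claim, $\psi_m(\varrho_m)=1$, $\psi_m'(\varrho_m)=0$ and $|\psi_m''|\le1$. Hence $\psi_m(\lambda r)\ge1-C\varrho_m^2/d$ on $[r_-,r_+]$, and Bernoulli's inequality concludes. $\square$

## C Proofs of the Main Statements

### C.1 Proof of Theorem 1

*Upper bound.* If $k_n<8$, use the constant estimator $Y_1$. Its risk is at most $C$, by Lemma 5 with $j=k=1$.

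Otherwise take $k=\lfloor k_n/8\rfloor$. The definition of $k_n$ gives $n\ge(d/k_n)^{k_n-1}$. Since $k_n\le cd$,
$$(4ed/k)^k\le(32ed/k_n)^{k_n/8}\le(d/k_n)^{k_n/4}\le\sqrt n.$$
Lemmas 4 and 5 give the upper bound. We also have $n\ge2^{k_n-1}$, so $n^{-1/2}\le C/k_n$, as used in (1).

*Lower bound.* Let $k=2k_n$, which is hidden by Lemma 8. If $s\le k_n$, apply Proposition 11 with $(2j-1)!!\le j^j$ and $\kappa\le2k/d$.

If $s>k_n$, apply Proposition 12 with $m=1$ and $q=k$. Let $\sigma=L_{k+1}/L_k$, with $\sigma=\infty$ when $L_{k+1}=\infty$. Choose $\lambda=\min(\varrho_1/\sqrt d,\ \sigma/k)$. There are two cases.

- Suppose $\lambda=\varrho_1/\sqrt d$. The middle factor is at least $1/2$. By log-convexity, $L_j/(\lambda k)^j$ is nondecreasing for $j\ge k$. The infimum is therefore attained at some $j\le k$, and is at least $d\,b_L(6\varrho_1^2k)$.
- Suppose $\lambda=\sigma/k<\varrho_1/\sqrt d$. Log-convexity gives $L_j\ge L_k\sigma^{j-k}$ for all $j$, so the infimum is at least $L_k^2\sigma^{-2k}$. The middle factor is at least $(c\sigma^2d/k^2)^k$. Their product is at least $L_k^2(cd/k^2)^k\ge d\,b_L(Ck)$.

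In both cases, $\mathcal R_n(L)\ge c\,b_L(Ck_n)/\log(ek_n)$. $\square$

### C.2 Proof of Theorem 2

Let $k_*=ed/(2s)$ in case (a), and $k_*=\sqrt d$ in case (b). For fixed $\theta>0$ and $k\sim\theta k_*$,
$$\log\binom{d+k}{k}\sim k\log(d/k)\sim\theta\log n_*.\tag{7}$$
By Lemma 8, if $\theta>\tau$, then $\lceil\theta k_*\rceil$ is eventually hidden for all $n\le n_*^\tau$. These sample sizes satisfy $k_n=o(d)$, so (1) applies to them.

*Part 1.* The inequality $\mathcal R_n^s\le\mathcal R_n^1$ follows from $\mathcal F^s\subset\mathcal F^1$. For the other one, fix $\theta\in(\tau,1)$. The integer $k'=\min(2k_n,\lceil\theta k_*\rceil)$ is hidden.

In case (a), apply Proposition 11 with $k'$, so that $\kappa\le(\theta+o(1))e/(2s)$. The sequence $(2j-1)!!\,\kappa^j$ is log-convex in $j$, so its maximum over $1\le j\le s$ is at an endpoint. For large $d$,
$$(2s-1)!!\,\kappa^{s-1}\le2s(\theta+o(1))^{s-1}\le1.$$
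The maximum is therefore $\kappa$. This gives $\mathcal R_n^s\ge c/(k_n\log s)$, and (1) concludes.

In case (b), fix $m$ such that $\theta\varrho_m/m<1$. Let $k=mq$ be the first multiple of $m$ that is at least $k'$, and let $\lambda=\varrho_m/\sqrt d$. Then $\lambda q$ stays below a constant smaller than one, so
$$\sup_{j\ge1}\big(\lambda^2q\min(6j,q)\big)^j\le\sup_{j\ge1}6j\lambda^2q\,(\lambda q)^{2j-2}\le C_\tau k/d.$$
Proposition 12 gives $\mathcal R_n^s\ge c_\tau/(k\log(ek))$. Conclude with $k\le2k_n+m$, $k\le\sqrt d$ and (1).

*Part 2.* By (7), $k_n\sim\tau k_*$. By (1), $\log(d\,\mathcal R_n^1)=O(\log\bar s)=o(\bar s)$. It remains to estimate $\log(d\,\mathcal R_n^s)$.

For the upper bound, take $k=\lceil\theta k_*\rceil$ with $1<\theta<\tau$. The variance term in Lemma 4 is $n_*^{\theta-\tau+o(1)}$. It is negligible, because $\log n_*/\sqrt d\to\infty$ in both cases. In case (a), Lemma 6 with the largest odd $j\le s$ bounds the bias by $d^{-1}(\theta+o(1))^{-s}$. In case (b), Lemma 7 bounds it by $e^{-(2I(\theta)+o(1))\sqrt d}$.

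For the lower bound, take $k=\lceil\theta k_*\rceil$ with $\theta>\tau$. In case (a), $\kappa\sim\theta e/(2s)$, so
$$\max_{1\le j\le s}(2j-1)!!\,\kappa^j=(\theta+o(1))^s.$$
Proposition 11 gives $\mathcal R_n^s\ge d^{-1}(\theta+o(1))^{-s}$. In case (b), apply Proposition 12 with $m=k$, $q=1$ and $\lambda=1$. Debye's estimate gives
$$\mathcal R_n^s\ge\frac c{d\log(ek)}\min_{r_-\le r\le r_+}J_k(r)^2=e^{-(2I(\theta)+o(1))\sqrt d}.$$
Let $\theta\to\tau$ from both sides. $\square$

### C.3 Proof of Corollary 3

We evaluate $b_L$, and apply Theorem 1 together with (1).

*Part 1.* Suppose $1\le k\le d/(2\bar s)$. Every $j\le\min(s,k)$ satisfies $d/(jk)\ge2$, so
$$\Big(\frac d{jk}\Big)^j\ge\frac{2^{j-1}d}{jk}\ge\frac dk.$$
Thus $b_L(k)=1/k$. In this range we also have $\min(s,k)\le\bar s$, which gives the stated logarithm.

Now suppose $k\ge Md/\bar s$ with $M$ large. The choice $j=\lfloor\bar s\rfloor$ gives $b_L(k)\le d^{-1}(2/M)^{\bar s/2}$. The term $Cn^{-1/2}$ is at most $e^{-\bar s}/(2d)$, because $n\ge2^{k_n-1}$ and $k_n\ge C\sqrt d$.

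*Part 2.* Put $x_j=j^{2\gamma-1}d/(ek)$. The $j$-th term of $b_L(k)$ is at least $x_j^j/d$. If $k^{2-2\gamma}\le d/(2e)$, then $x_j\ge2$ for all $j\le k$. Hence $x_j^j\ge jx_j\ge d/(ek)$, and $b_L(k)\ge1/(ek)$.

If instead $j=\lfloor k\rfloor$ satisfies $j^{2-2\gamma}\ge ed$, then $b_L(k)\le(d/j^{2-2\gamma})^j\le e^{-j}$. Finally, $n^{-1/2}\le Ce^{-ck_n}$. $\square$
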